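\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{xmp}{Example}
\newtheorem{dfn}{Definition}

\newcommand{\s}[1]{\mathbf{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\pa}{\mathbf{PA}}
\newcommand{\fa}{\mathbf{FA}}
\newcommand{\an}{\mathbf{AN}}
\newcommand{\bnm}{\mathbf{BNM}}
\newcommand{\sel}{[^{\mathbf{S}=\hat{\mathbf{s}}}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{A Dichotomy for Bayesian Network Models under Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Data often come from a selected part of a population, so that a causal hypothesis about the population has to be judged against a selected distribution. For categorical Bayesian network (BN) models, Armen and Evans reduced the characterisation of such distributions to the ancestors of the selection nodes and left the reduced problem open. In this work, a dichotomy is proved for positive distributions, covering every directed acyclic graph (DAG) and any number of selection nodes. If the DAG satisfies a graphical criterion, which can be checked in polynomial time, the model under selection is completely described by conditional independence, factorisation, and the positive solvability of one explicit linear system. For every other DAG, deciding membership of the model is complete for the existential theory of the reals, and some rational distributions in the model arise only from irrational population distributions.
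\end{abstract}

\maketitle

\section{Introduction}

Whether an individual enters a study commonly depends on the variables that the study measures. The sample then estimates a conditional distribution given fixed values of one or more \emph{selection variables}. A causal hypothesis about the population may still be refuted by that distribution, but the difficulty of doing so depends sharply on the selection mechanism.

\begin{xmp}
\label{xmp:intro}
An exposure $O_1$ and a genotype $O_2$ are independent in the population, and both affect a diagnosis $O_3$. Suppose that recruitment depends on the exposure and the diagnosis. It leaves $p(o_2 \mid o_1, o_3)$ unchanged, so the distribution of the genotype in the population must be a mixture of these conditional distributions for every value of $o_1$. This can be checked by linear programming. Suppose instead that recruitment depends on the diagnosis alone, as in a case--control study. Then, as shown below, checking the hypothesis is as hard as solving an arbitrary system of real polynomial equations.
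\end{xmp}

The conditional-independence (CI) constraints of a Bayesian network (BN) model under selection are described by ancestral graphs \citep{richardson2002}. They are not the only constraints. \citet{lauritzen1999} obtained every hierarchical model by selection, which gives rise to \emph{factorisation} constraints. \citet{evans2015} found constraints of a third kind while using marginal independence to recover a population distribution; for the recovery problem, see also \citet{bareinboim2014}.

The closest work is that of \citet{armen2018}. Their Theorem 1 confines the effect of selection to the ancestors of the selection nodes, their Theorems 2 and 3 minimise that set of ancestors over a Markov equivalence class, and their Theorem 4 replaces a single selection node with conditioning on its parents. Each of these results leads to a smaller model that has yet to be characterised. They also computed one constraint of the third kind, a polynomial with 218 terms.

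More recently, \citet{carey2025} characterised interventional equivalence of graphs with hidden and selection variables, and gave sufficient conditions for observational equivalence; they did not seek to list the constraints of a model. Complete descriptions are known under marginalisation, for the equality constraints in general \citep{evans2018} and for all constraints in a class of graphs \citep{sachs2026}. The existential theory of the reals has appeared in causal inference through satisfiability problems for probabilistic languages \citep{mosse2021}.

In this work, the problem that remains after Theorem 1 of \citet{armen2018} is treated for every directed acyclic graph (DAG), under the positivity assumption of that theorem. A class of \emph{tame} DAGs is defined. For a tame DAG, all equality and inequality constraints are obtained (Theorem \ref{thm:tame}). For each DAG that is not tame, deciding membership is complete for the existential theory of the reals (Theorem \ref{thm:hard}). Hence, unless $\mathrm{P} = \ER$, the tame DAGs are exactly those whose models have an efficiently checkable characterisation. The two classes are also separated without any complexity assumption (Corollary \ref{crl:field}). Proofs are collected in the appendix.

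\section{Background}

The notation largely follows \citet{armen2018}. Sets of variables are in boldface, values are in lowercase, and a singleton is identified with its element. Throughout, $\G$ is a DAG over disjoint sets $\s O$ of \emph{observed} and $\s S$ of \emph{selection} variables. All variables are categorical, and selection variables have at least two values. The parents of $V$ are $\pa(V)$, its \emph{family} is $\fa(V) = V \cup \pa(V)$, and the ancestors of $\s A$, including $\s A$ itself, are $\an(\s A)$. The set $\s A$ is \emph{ancestral} if $\an(\s A) = \s A$. The induced subgraph over $\s A$ is $\G_{\s A}$.

The \emph{BN model} $\bnm(\G)$ consists of the products of conditional distributions of the nodes given their parents. Conditioning its members on $\s S = \hat{\s s}$ gives the \emph{model under selection} $\bnm(\G)\sel$. This model does not change when the edges out of $\s S$ are deleted \citep[Lemma 3]{armen2018}, so the selection nodes are assumed to have no children. It is contained in the \emph{selection hierarchical model} $\s{SHM}(\G)$, the set of distributions over $\s O$ that are products of functions of the sets $\fa(V)$, $V \in \s O$, and $\pa(S)$, $S \in \s S$.

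Let $\s O_1 = \an(\s S) \setminus \s S$ and $\G_1 = \G_{\an(\s S)}$. For a distribution $P$ over $\s O$, let $P_1$ be its marginal over $\s O_1$. Theorem 1 of \citet{armen2018} says that, if $P_1$ is positive, then $P \in \bnm(\G)\sel$ if and only if $P_1 \in \bnm(\G_1)\sel$ and
\begin{equation}
\label{eq:ci}
p(\s o \setminus \s o_1 \mid \s o_1) = \prod_{V \in \s O \setminus \s O_1} p(v \mid \s{pa}(V)).
\end{equation}
Equation \eqref{eq:ci} is a collection of CI constraints.

The class $\ER$ contains the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations has a real solution. It contains NP. One $\ER$-complete problem is to decide whether a system of equations of the forms $x = 1$, $x + y = z$, and $xy = 1$ has a solution with all unknowns in $[1/2, 2]$ \citep[Theorem 7 of the arXiv version]{abrahamsen2022}.

\begin{dfn}[Membership problem]
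Let $\G$ be fixed. The input of the \emph{membership problem} consists of a nonempty finite domain for each observed variable and the table of a positive distribution $P$ with rational values. The question is whether $P \in \bnm(\G)\sel$.
\end{dfn}

\section{Results}

The following three definitions are applied to $\G_1$; that is, observed nodes that are not ancestors of $\s S$ are ignored.

\begin{dfn}[Faces and heads]
Let $\s A$ be a set of observed nodes. It is a \emph{face} if it is empty or contained in $\pa(S)$ for some $S \in \s S$. A node $V \in \s A$ is the \emph{head} of $\s A$ if $\s A \subseteq \fa(V)$. The set is \emph{absorbable} if it is a face or has a head, and \emph{exposed} otherwise. A \emph{face of $V$} is a face with head $V$. The set $\s A$ is \emph{cut at} an observed node $V$ if $\s A \subseteq \pa(V)$ and no absorbable subset of $\pa(V)$ contains $\s A$.
\end{dfn}

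Heads are unique by acyclicity. The sets with a head are those recorded by the characteristic imset of \citet{studeny2010}.

The reason for the definition is as follows. To turn a factor over $\fa(V)$ into a conditional distribution, one divides it by a function of $\pa(V)$. If $\pa(V)$ is a face, this function can be attributed to selection. If $\pa(V)$ has a head, the function can be passed on to the head. A constraint can arise only when this process arrives at an exposed set.

\begin{dfn}[Active node]
Proceeding in topological order, call an observed node $V$ \emph{active} if $\pa(V)$ is exposed, or if $\pa(V)$ is not a face and has an active head.
\end{dfn}

\begin{dfn}[Tame DAG]
\label{dfn:tame}
Visit the active nodes in reverse topological order, assigning to each node $V$ an \emph{index set} $\s I_V$ and a \emph{residual set} $\s R_V$ as below. Say that a visited node $C$ \emph{feeds} $V$ if $\s R_C$ is not a face and has head $V$. The DAG is \emph{tame} if (T1) and (T2) hold at every active node $V$, and (T3) holds.
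\begin{itemize}
\item[(T1)] At most one node $C$ feeds $V$, there is at most one maximal face $\s F$ of $V$, and $\s F \subseteq \s I_C$ if both exist. Put $\s I_V = \s I_C \cap \pa(V)$ if $C$ exists, and $\s I_V = \s F \setminus V$ otherwise.
\item[(T2)] Exactly one maximal absorbable subset of $\pa(V)$ is not contained in $\s I_V$. Call it $\s R_V$.
\item[(T3)] No set is cut at two different nodes.
\end{itemize}
\end{dfn}

The next lemma shows that $\s I_V$ is well defined.

\begin{lmm}
\label{lmm:basic}
Let $V$ be active, and suppose that (T1) and (T2) hold at the nodes visited before $V$. Then $V$ has a face or is fed by some node. If $C$ feeds $V$, then $\s R_C = \pa(C) \cap \fa(V)$.
\end{lmm}

In particular, every index set is a face, and $\s I_V \subseteq \s I_C \cap \s R_C$ when $C$ feeds $V$. Tameness can be decided in time polynomial in the size of $\G$. Indeed, the maximal absorbable subsets of a nonempty $\pa(V)$ are among the sets $\pa(V) \cap \pa(S)$, $S \in \s S$, and $\pa(V) \cap \fa(W)$, $W \in \pa(V)$. Moreover, if some set is cut at both $V$ and $V'$, then so is $\pa(V) \cap \pa(V')$.

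Let $\G$ be tame and let $P_1 \in \s{SHM}(\G_1)$ be positive. Choose any factorisation
\begin{equation}
\label{eq:factor}
p_1 = h \prod_{V \in \s O_1} f_V,
\end{equation}
where $f_V$ is a positive function of $\fa(V)$ and $h$ is a product of positive functions of faces. For each active $V$, introduce an unknown function $u_V$ of $\s R_V$. If $C$ feeds $V$, let $\lambda_V$ stand for $u_C$; otherwise, let $\lambda_V$ be a further unknown function of $\s I_V \cup V$. Consider the homogeneous linear system
\begin{equation}
\label{eq:system}
\sum_{v} f_V(v, \s{pa}(V))\, \lambda_V(v, \s{pa}(V)) = u_V(\s r_V),
\end{equation}
with one equation for each active $V$ and each value of $\pa(V)$.

\begin{thm}
\label{thm:tame}
Let $\G$ be tame and $P$ be a distribution over $\s O$ such that $P_1$ is positive. Then $P \in \bnm(\G)\sel$ if and only if \eqref{eq:ci} holds, $P_1 \in \s{SHM}(\G_1)$, and the system \eqref{eq:system} has a positive solution.
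\end{thm}

The proof constructs a population distribution from any positive solution. The next theorem shows that the class of tame DAGs is the natural limit of such a characterisation.

\begin{thm}
\label{thm:hard}
The membership problem of $\G$ is solvable in polynomial time if $\G$ is tame, and is $\ER$-complete otherwise.
\end{thm}

Call $Q \in \bnm(\G)$ a \emph{witness} for $P$ if conditioning $Q$ on $\s S = \hat{\s s}$ gives $P$. The second part of the corollary below is modelled on a result of \citet[Theorem 2]{abrahamsen2022} about the art gallery problem.

\begin{crl}
\label{crl:field}
If $\G$ is tame, every positive rational distribution in $\bnm(\G)\sel$ has a rational witness. If $\G$ is not tame, then for every real algebraic number $\gamma$ there is a positive rational distribution in $\bnm(\G)\sel$, over suitable domains, such that $\gamma$ lies in the field generated by the probabilities of any witness.
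\end{crl}

A simple configuration already rules out tameness.

\begin{crl}
\label{crl:collider}
Suppose that two nonadjacent observed nodes, neither of which is a parent of a selection node, have a common child in $\an(\s S)$. Then the membership problem is $\ER$-complete.
\end{crl}

\begin{xmp}
Let $O_1 \to O_3 \leftarrow O_2$, as in Example \ref{xmp:intro}. The only active node is $O_3$.

If there is one selection node, with parents $O_1$ and $O_3$, then $\s I_{O_3} = \{O_1\}$, $\s R_{O_3} = \{O_2\}$, and the DAG is tame. The system is
\[
\sum_{o_3} p(o_2 \mid o_1, o_3)\, \lambda(o_1, o_3) = u(o_2).
\]
Thus a positive $P$ is in the model exactly when the convex hulls of the sets $\{p(\cdot \mid o_1, o_3)\}_{o_3}$, one for each $o_1$, have a common relative interior point.

If the only parent of the selection node is $O_3$, then (T2) fails.

If there are two selection nodes, with parents $\{O_1, O_3\}$ and $\{O_2, O_3\}$, then (T1) fails. Here a distribution proportional to $1/A(o_1, o_2)$ is in the model exactly when $A$ is a sum of positive rank-one matrices, one for each value of $O_3$. This is a variant of nonnegative matrix factorisation, a problem that \citet{shitov2016} proved $\ER$-complete.
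\end{xmp}

\begin{xmp}
Let $O_1$ and $O_2$ be nonadjacent and be the parents of two nonadjacent nodes $O_3$ and $O_4$. Let the selection nodes have parents $\{O_1, O_3\}$ and $\{O_1, O_4\}$. Then (T1) and (T2) hold, but $\{O_1, O_2\}$ is cut at both $O_3$ and $O_4$. Each selection node alone gives a tame DAG, whereas together they give an $\ER$-complete problem.
\end{xmp}

\begin{xmp}
The DAGs in Examples 3--5 of \citet{armen2018} have no active nodes. The system \eqref{eq:system} is then empty, so CI and factorisation constraints characterise the positive distributions in those models. In their Example 6, which produced the polynomial with 218 terms, $\pa(O_4)$ has two maximal absorbable subsets, $\{O_1, O_2\}$ and $\{O_2, O_3\}$, and $\s I_{O_4} = \emptyset$. Hence (T2) fails, and the membership problem of that DAG is $\ER$-complete.
\end{xmp}

\section{Conclusion and future work}

Categorical BN models under selection fall into two classes, which are distinguished by a graphical test. In the first, one linear system accounts for everything beyond CI and factorisation. In the second, the model of a single fixed DAG already encodes arbitrary systems of polynomial equations.

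Three restrictions should be noted. The distribution over the observed ancestors of the selection nodes is assumed positive. There are no hidden variables. Finally, the domains are part of the input in Theorem \ref{thm:hard}; the hard instances give large domains to some variables and a single value to others. It remains to classify distributions with zeros and prescribed domain sizes, and to turn \eqref{eq:system} into a statistical test for use in structure learning.

\appendix
\section*{Appendix -- proofs}

Except when quoting Theorem 1 of \citet{armen2018}, assume that $\s O = \s O_1$. Functions of variables are positive unless stated otherwise. A \emph{cell} of a set of variables is a joint value of the set.

The usual log-linear expansion \citep{lauritzen1996} will be used. Give every variable a reference value $0$. The \emph{$\s A$-term} of a function $g$ is
\[
g^{[\s A]}(\s a) = \prod_{\s B \subseteq \s A} g(\s b, \s 0)^{(-1)^{|\s A \setminus \s B|}},
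\]
and it is \emph{trivial} if it is identically $1$. Terms are multiplicative in $g$, and $g$ is the product of its terms. Setting a variable to $0$ deletes the terms that involve it. A function is a product of functions of given sets exactly when each of its nontrivial terms is indexed by a subset of one of those sets.

An \emph{$\s A$-cube} is obtained by choosing two values for each variable in $\s A$ and fixing the other variables. The \emph{alternating product} of $g$ over a cube is the product of its values at the corners, with exponents $\pm 1$ according to parity. It equals $1$ if $g$ is a product of functions none of which involves all of $\s A$. A function of $\s D$ is \emph{flat} if its $\s D$-term is trivial, or equivalently if all its alternating products over $\s D$-cubes equal $1$.

Let $\HH$ be the group of products of functions of faces. For $\s U \subseteq \s O$, let $\M(\s U)$ be the set of products $qh$, where $q \in \bnm(\G_{\s U})$ is positive and $h \in \HH$ is a function of $\s U$. Any function of $\pa(S)$ is proportional to a conditional probability of $S = \hat s$. Hence a positive $P$ is in $\bnm(\G)\sel$ if and only if $p \in \M(\s O)$. Giving a single value to every variable outside $\s U$ turns $\M(\s O)$ into $\M(\s U)$. If $\s D$ is exposed, every member of $\M(\s D)$ is flat.

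\begin{proof}[Proof of Lemma \ref{lmm:basic}]
If $C$ feeds $V$, then $\pa(C) \cap \fa(V)$ has head $V$ and contains $\s R_C$. The two sets are equal by maximality.

Suppose that $V$ has no face. Since $V \in \an(\s S)$, it has an observed child; let $C$ be the first in topological order. An absorbable subset of $\pa(C)$ that contains $V$ is not a face. Its head is $V$, for otherwise the head would be an earlier child of $V$. If $C$ were inactive, this would apply to $\pa(C)$, and $C$ would be active after all. So $C$ is active. As $\s I_C$ is a face, $V \notin \s I_C$, and (T2) gives $V \in \s R_C$. Thus $C$ feeds $V$.
\end{proof}

If (T2) holds at $V$, every absorbable subset of $\pa(V)$ lies in $\s I_V$ or in $\s R_V$. Consequently $\pa(V) = \s I_V \cup \s R_V$, and the sets cut at $V$ are the subsets of $\pa(V)$ that lie in neither. Only active nodes have cut sets. The \emph{thread} of an active node $C_0$ is the sequence $C_0, C_1, \ldots, C_m$ in which $C_{l+1}$ feeds $C_l$ and $C_m$ is not fed.

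\begin{lmm}
\label{lmm:exposed}
If $\pa(V)$ contains an exposed set $\s A$, then $V$ is active. If, in addition, (T1) and (T2) hold at all active nodes, then $\s A \cap \s I_V \ne \emptyset$.
\end{lmm}
\begin{proof}
An absorbable set containing $\s A$ is not a face. Its head $W$ is not in $\s A$, so $\s A \subseteq \pa(W)$. The first statement follows by induction in topological order. If $\s A \cap \s I_V = \emptyset$, then $\s A \subseteq \s R_V$, so $V$ feeds a node $W$ with $\s A \subseteq \pa(W)$. This node is active and $\s I_W \subseteq \s I_V$. The argument can be repeated indefinitely, contradicting acyclicity.
\end{proof}

The next lemma is a form of variable elimination \citep{dechter1999}. Call $\s U \subseteq \s O$ a \emph{stopping set} if it is ancestral and every active $V \notin \s U$ satisfies (T1), and also (T2) unless $\pa(V) \subseteq \s U$. For inactive $V$, put $\s R_V = \pa(V)$ and define feeding as before; an inactive node can feed only an inactive node.

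Let $p = h \prod_{V \in \s O} f_V$ as in \eqref{eq:factor}. For each $V \notin \s U$, let $\phi_V \in \HH$ be a function of $\fa(V)$. Define, in reverse topological order,
\[
\pi_V = \phi_V \prod_{C \text{ feeds } V} y_C, \qquad z_V = \sum_v f_V \pi_V .
\]
Here $y_V$ is $z_V$ with the variables outside $\s R_V$ set to $0$ if $V$ feeds a node outside $\s U$, and $y_V = 1$ otherwise. Put
\[
g = \prod_{V \in \s U} f_V \prod_{V \notin \s U} z_V / y_V .
\]

\begin{lmm}
\label{lmm:elim}
Let $\s U$ be a stopping set. Then $p \in \M(\s O)$ if and only if, for some choice of the $\phi_V$, the function $g$ is the product of a member of $\bnm(\G_{\s U})$ and a member of $\HH$. In that case, $\phi_V$ can be chosen with all its nontrivial terms indexed by faces of $V$.
\end{lmm}
\begin{proof}
\emph{Reverse direction:} The functions $q_V = f_V \pi_V / z_V$ are conditional distributions, and
\begin{equation}
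\label{eq:telescope}
p \prod_{V \notin \s U} \phi_V = h\, g \prod_{V \notin \s U} q_V .
\end{equation}

\emph{Forward direction:} First note that $z_C / y_C$ has a trivial $\s A$-term whenever $\s A$ is not a face and has a head outside $\s U$. This is clear unless $\s A \subseteq \pa(C)$. In that case $\s A \subseteq \s R_C$, so $\s R_C$ is not a face. The head of $\s R_C$ is the head of $\s A$ or a child of it, and so is outside $\s U$. Hence the $\s A$-term cancels.

Write $p = h^* \prod_V q^*_V$, with $h^* \in \HH$ and conditional distributions $q^*_V$. Take a topological order in which $\s U$ comes first. Let $V \notin \s U$, and suppose that the $\phi_C$ have been chosen so that $q_C = q^*_C$ for all $C$ after $V$. Let $\s A$ have head $V$ and not be a face. It lies in no family of a node before $V$, and in no set $\s R_C$ whose head is before $V$. Comparing the $\s A$-terms of the two expressions for $p$, and using $f_C \pi_C = q^*_C z_C$ and the previous paragraph, gives
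\[
(q^*_V)^{[\s A]} = f_V^{[\s A]} \prod_{C \text{ feeds } V} y_C^{[\s A]} .
\]
Therefore $q^*_V / (f_V \prod_{C \text{ feeds } V} y_C) = \phi_V / z$, where $\phi_V$ collects terms indexed by faces of $V$ and $z$ is a function of $\pa(V)$. Since $q^*_V$ sums to one over $v$, it follows that $z = z_V$ and $q_V = q^*_V$. At the end of the induction, \eqref{eq:telescope} shows that $g / \prod_{V \in \s U} q^*_V \in \HH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
By Theorem 1 of \citet{armen2018}, it suffices to treat $\s O = \s O_1$ and $P \in \s{SHM}(\G)$. Apply Lemma \ref{lmm:elim} with $\s U = \emptyset$. The nontrivial terms of $z_V / y_V$ that are not indexed by faces are exactly the nontrivial terms of $z_V$ at sets cut at $V$. By (T3), such terms cannot cancel between different nodes. Hence $g \in \HH$ if and only if, for every active $V$,
\begin{equation}
\label{eq:split}
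z_V = \psi_V \tilde z_V ,
\end{equation}
where $\psi_V$ is some function of $\s I_V$ and $\tilde z_V$ is $z_V$ with the variables outside $\s R_V$ set to $0$.

\emph{Reverse direction:} Given a positive solution of \eqref{eq:system}, take $\phi_V = \lambda_V$ at the active nodes that are not fed and $\phi_V = 1$ elsewhere. Then $z_V = u_V$ at every active node, so \eqref{eq:split} holds.

\emph{Forward direction:} Suppose that \eqref{eq:split} holds, with the $\phi_V$ as in the last sentence of Lemma \ref{lmm:elim}. By (T1), the active nodes are partitioned into maximal threads. Let $C_0, \ldots, C_m$ be one of them, and define
\[
\kappa_0 = 1, \qquad \kappa_{l+1} = \kappa_l\, \phi_{C_l} / \psi_{C_l} .
\]
By (T1) and Lemma \ref{lmm:basic}, $\kappa_l$ is a function of $\s I_{C_l} \cap \s R_{C_l}$ for $l \le m$, and $\kappa_{m+1}$ is a function of $\s I_{C_m} \cup C_m$. Put $u_{C_l} = \kappa_l \tilde z_{C_l}$ and $\lambda_{C_m} = \kappa_{m+1}$. Then $\lambda_{C_l} = (\kappa_l / \psi_{C_l}) \pi_{C_l}$ for every $l$. The first factor does not involve $C_l$, so the left side of \eqref{eq:system} at $C_l$ is $(\kappa_l / \psi_{C_l}) z_{C_l} = u_{C_l}$.
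\end{proof}

From now until the proof of Theorem \ref{thm:hard}, $\G$ is a fixed DAG that is not tame, and all constructions take polynomial time. The first step is to use threads to impose linear equations.

Let $\s U$ be a stopping set, and let $C \notin \s U$ be an active node that feeds no node outside $\s U$. A \emph{specification} for $C$ is a set of rational homogeneous linear equations in the values of a function of $\pa(C) \cap \s U$. Each equation may involve only cells that agree on the \emph{index variables} $\s I_C \cap \s U$. Positive solutions are called \emph{admissible}.

\begin{lmm}
\label{lmm:simulate}
Suppose we are given domains for $\s U$ with $\nu$ cells in total, rational functions $f_V$ of $\fa(V)$ for $V \in \s U$ with product $f$, and specifications for at most two distinct nodes as above, numbered by $j$. One can construct a positive rational distribution $P$ over $\s O$ with the following properties.
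\begin{enumerate}
\item[(a)] If $f \prod_j z^j \in \M(\s U)$ for some admissible $z^j$ whose values are within $1/(4\nu^2)$ of $1$, then $p \in \M(\s O)$.
\item[(b)] If $p \in \M(\s O)$, then $f \prod_j z^j \in \M(\s U)$ for some admissible $z^j$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $C$ be one of the nodes. For each value of its index variables, the specification defines a subspace of $\mathbb{R}^{\nu'}$, where $\nu' \le \nu$. Let $\Pi$ be the orthogonal projection onto it, with columns $\Pi_i$, and let $e = \Pi \s 1$. If the subspace contains a vector $z$ as close to $\s 1$ as in (a), then $\|e - \s 1\|_2$ and $\|z - e\|_2$ are at most $\sqrt{\nu'}/(4\nu^2)$.

Consequently, if $\|e - \s 1\|_\infty \ge 1/2$ for any of the subspaces, the hypothesis of (a) fails. In that case, output a fixed distribution outside the model. One exists because $\G$ has an exposed set: take a distribution over that set that is not flat, and make the other variables one-valued.

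Otherwise, the $2\nu'$ vectors $b_{i,\pm} = (e \pm \Pi_i/2)/(2\nu')$ are positive and lie in the subspace. For $z$ as above,
\[
z = \sum_{i,\pm} \lambda_{i,\pm} b_{i,\pm}, \qquad \lambda_{i,\pm} = 1 \pm 2\nu'(z - e)_i \in [1/2, 3/2].
\]
Give every node of the thread $C = C_0, \ldots, C_m$ the values $(i, \pm)$, and let $f_C$ be the table of the vectors $b_{i,\pm}$. For $l \ge 1$, let $f_{C_l} = E(c_{l-1}, c_l)$, where $E$ is $1 - \delta$ times the identity plus $\delta$ times the averaging matrix, and $\delta = 1/(4|\s O|)$. Then $E^{-m}\lambda$ is positive, since $1 - (1-\delta)^m \le 1/4$.

The two threads are disjoint, because a node feeds at most one node and neither given node feeds a node outside $\s U$. Make all remaining nodes outside $\s U$ one-valued, with $f_V = 1$, and let $p$ be proportional to $\prod_V f_V$.

For (a), take $\phi_{C_m} = E^{-m}\lambda$ on each thread and all other $\phi_V = 1$. This is allowed because $\s I_C \subseteq \s I_{C_m}$. The index variables of $C$ lie in every $\s R_{C_l}$ with $l \ge 1$, so $y_{C_l} = z_{C_l}$ for these $l$, and $z_C$ is the given $z^j$. Thus $g = f \prod_j z^j$, and Lemma \ref{lmm:elim} applies.

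For (b), take the $\phi_V$ as in the last sentence of Lemma \ref{lmm:elim}. Nodes outside $\s U$ and the threads have $z_V = y_V = 1$. By (T1) and downward induction on $l$, the function $\pi_{C_l}$ depends only on $\s I_{C_l} \cup C_l$. For $l \ge 1$, therefore, $z_{C_l}$ depends only on $\s I_{C_l} \cup C_{l-1}$. Now set all variables outside $\s U$ to $0$ in $g$. Each $z_{C_l}/y_{C_l}$ with $l \ge 1$ becomes a function of a face. Each $z_C$ becomes, for every value of its index variables, a positive combination of the $b_{i,\pm}$, and so is admissible.
\end{proof}

Let $\Sigma$ be a system of rational equations of degree at most two in $\xi_1, \ldots, \xi_n$, all of whose real solutions lie in $[-1,1]^n$. Deciding whether such a system is solvable is $\ER$-hard. To see this, take the problem quoted in the Background, add an equation $(x - 1/2)(2 - x) = x'^2$ with a new unknown $x'$ for each unknown $x$, and halve all unknowns.

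The system is encoded by the standard device of asking for a rank-one matrix in a linear space \citep[compare][]{buss1999}. Let $0 < \eta \le 1/40$ be rational, and let $\alpha$ and $\beta$ range over $\{-n, \ldots, n\}$. Rewrite $\Sigma$ in terms of $a_\alpha = 1 + \eta \xi_\alpha$, $1 \le \alpha \le n$. Replace the monomials $1$, $a_\alpha$, and $a_\alpha a_\beta$ by the matrix entries $A_{00}$, $A_{\alpha 0}$, and $A_{\alpha\beta}$, and add the equations $A_{\alpha 0} = A_{0\alpha}$ for all $\alpha$. This defines a linear space $L$ of matrices.

A positive rank-one matrix $A \in L$ gives the solution $\xi_\alpha = (A_{\alpha 0}/A_{00} - 1)/\eta$ of $\Sigma$. Conversely, given a solution, put $a_0 = 1$ and $a_{-\alpha} = 2 - a_\alpha$. Then $a a^{\top} \in L$, and the entries of $a$ have mean $1$ and are within $\eta$ of $1$.

Let $\s B_1$ and $\s B_2$ be sets of bits, possibly empty or overlapping, and let $\s e$ be a value of $\s B_1 \cup \s B_2$. The \emph{test conditions} on a function $h(\alpha, \beta, \s e)$ are that the matrix $h(\cdot, \cdot, \s e)$
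\begin{itemize}
\item lies in $L$, if all bits are $1$;
\item does not depend on $\beta$, if the bits of $\s B_1$ are all $1$ but some other bit is $0$;
\item does not depend on $\alpha$, in the remaining cases.
\end{itemize}
Given a solution of $\Sigma$, let $h^1$ be $a_\alpha$ when the bits of $\s B_1$ are all $1$, and $1$ otherwise. Define $h^2$ in the same way from $a_\beta$ and $\s B_2$. Then $h^1 h^2$ satisfies the test conditions and has mean $1$ for every $\s e$. In the other direction, suppose that a positive $h$ satisfies the test conditions and that its alternating product over $\s e$ has rank one. Then $h(\cdot, \cdot, \s 1)$ is an entrywise product of positive rank-one matrices, so it is a rank-one member of $L$.

The value of a variable will be a tuple of coordinates, and the variable is said to \emph{carry} them. A variable that carries nothing is one-valued. A \emph{reduction} is a construction from $\Sigma$ and $\eta$ of data for Lemma \ref{lmm:simulate}, with domains that do not depend on $\eta$, such that:
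\begin{itemize}
\item[(Y)] if $\Sigma$ is solvable, then $f \prod_j z^j \in \M(\s U)$ for some admissible $z^j$ within $10\eta$ of $1$;
\item[(N)] any admissible $z^j$ with $f \prod_j z^j \in \M(\s U)$ yield a positive rank-one matrix in $L$.
\end{itemize}
With $\eta = 1/(40\nu^2)$, a reduction and Lemma \ref{lmm:simulate} prove $\ER$-hardness.

\begin{lmm}
\label{lmm:T2}
If the first failure in Definition \ref{dfn:tame} is of (T2), there is a reduction.
\end{lmm}
\begin{proof}
Let the failure be at $W$, let $\s U$ be the set of nodes before $W$, and put $f = 1$. A specification will be given for $W$. Since $\pa(W)$ is not a face, some maximal absorbable subset of it is not contained in $\s I_W$. Hence there are two such subsets, $\s F_1$ and $\s F_2$. By maximality, $\s T = \s F_1 \cup \s F_2$ is exposed.

Let a node of $\s F_1 \setminus \s I_W$ carry $\alpha$ and a node of $\s F_2 \setminus \s I_W$ carry $\beta$; these may be the same node. Let every node of $\s T$ carry a bit, and let $\s B_j$ be the bits of $\s F_j$. If $\s F_j$ is not a face, let its head also carry a sign $\sigma_j \in \{-1, 1\}$. Two such heads are distinct, since $\s T$ has no head. The specification imposes the test conditions on the cells where all signs are $1$. It is legitimate because $\alpha$ and $\beta$ are not carried by index variables.

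For (Y), take $z = g_1 g_2$, where $g_j = h^j$ if $\s F_j$ is a face and $g_j = 1 + \sigma_j(h^j - 1)$ otherwise. In the latter case, $g_j$ is proportional to a conditional distribution of the head of $\s F_j$. Thus $z \in \M(\s T)$. For (N), a member of $\M(\s T)$ is flat, so its alternating product over the bits is identically $1$.
\end{proof}

\begin{lmm}
\label{lmm:T3}
Suppose that (T1) and (T2) hold at all active nodes, and that deleting any nonempty set of observed nodes makes $\G$ tame. Then there is a reduction.
\end{lmm}
\begin{proof}
Some set $\s A$ is cut at distinct nodes $V_1$ and $V_2$. Suppose that $V_1$ is on the thread of $V_2$. Choose one node in $\s A \setminus \s R_{V_1}$ and one in $\s A \setminus \s I_{V_1}$. They form a pair that is cut at $V_1$, hence exposed. The pair is disjoint from $\s I_{V_2} \subseteq \s I_{V_1} \cap \s R_{V_1}$, contradicting Lemma \ref{lmm:exposed}. By symmetry, neither node is on the thread of the other.

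Delete all observed nodes outside $\s A$ and the two threads. The remaining nodes are still ancestors of $\s S$, and $\s A$ is still cut at $V_1$ and $V_2$. By hypothesis, nothing was deleted. It follows that $\s U = \s A$ is a stopping set and, by (T1), that neither $V_j$ feeds a node outside it. Put $f = 1$.

As $\s A$ is not a face, there are nodes $X_j \in \s A \setminus \s I_{V_j}$, possibly equal. Give every variable in $\s A$ the value $0$ and some \emph{working} values. The working values of $X_1$ carry a column label, those of $X_2$ carry a row label in $\{1,2,3\}$, and every other variable has one working value. The cells in which all values are working form a matrix. Its rows have constant $\s I_{V_1} \cap \s A$, and its columns have constant $\s I_{V_2} \cap \s A$.

Require $z^j$ to have a common value on all nonworking cells that agree on its index variables. Such cells exist for every value of the index variables. Let $\zeta^j$ be $z^j$ divided by this common value. Any affine equation on a row of $\zeta^1$, or on a column of $\zeta^2$, is then a legitimate part of a specification.

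The columns are labelled $(\alpha, \beta)$ and $(\alpha, \beta, \pm)$. Write $A_{\alpha\beta}$ for the entry of $\zeta^1$ in column $(\alpha,\beta)$ of the row under consideration, and put $\omega_\pm = (A_{\alpha 0} - 1) \pm (A_{0\beta} - 1)$. Impose the following for all $\alpha$ and $\beta$.
\begin{itemize}
\item In column $(\alpha, \beta)$, the three entries of $\zeta^2$ are equal. In column $(\alpha, \beta, \pm)$, the third is the mean of the first two.
\item In column $(\alpha, \beta, \pm)$, the entry of $\zeta^1$ is $1 + \omega_\pm$ in row 1 and $1 - \omega_\pm$ in row 2.
\item In row 3, $A \in L$ and $A_{\alpha\beta} = A_{\alpha 0} + A_{0\beta} - 1 + (t_- - t_+)/4$, where $t_\pm$ is the entry of $\zeta^1$ in column $(\alpha, \beta, \pm)$.
\end{itemize}
If $z^1 z^2 \in \M(\s A)$, then $\zeta^1 \zeta^2$ is flat. It equals $1$ on all nonworking cells, and hence everywhere. The three rows therefore give the same matrix $A$, and $t_\pm$ is the harmonic mean $1 - \omega_\pm^2$ of $1 + \omega_\pm$ and $1 - \omega_\pm$. The last equation becomes $A_{\alpha\beta} = A_{\alpha 0} A_{0\beta}$, which proves (N). For (Y), fill in $\zeta^1$ in this way from $A = a a^{\top}$, and take $z^1 = \zeta^1$ and $z^2 = 1/z^1$.
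\end{proof}

Two auxiliary lemmas are needed for a failure of (T1). In both, $\s D$ is a set of $d \ge 1$ variables, with $d$ fixed. When a new coordinate is added to each variable in $\s D$, a \emph{section} is a choice of one value of the new coordinate for each variable and each of its old values. Restriction to a section gives a function of the old variables and preserves flatness.

The first lemma replaces nonnegative coefficients with positive ones. Let $c(\s x) \in \mathbb{Q}^k$ be a nonnegative vector for each cell $\s x$ of $\s D$. For a $k$-tuple $h$ of functions of $\s D$, with mean $\bar h$, put
\[
\rho(h) = \max_{\s x} |\langle c(\s x), h(\s x) \rangle - 1|, \qquad \mu(h) = \max_{\s x} |\bar h(\s x) - 1| .
\]

\begin{lmm}
\label{lmm:perturb}
Given an integer $K \ge 1$ in binary, one can add a coordinate $r_V \in \{1, \ldots, N\}$ to each $V \in \s D$ and construct positive rational vectors $f(\s x, \s r)$ with the properties below. The number $N$ depends only on $d$, $k$, and the number of cells.
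\begin{enumerate}
\item[(a)] If $\rho(h) = \mu(h) = 0$, then $\langle f(\s x, \s r), h(\s x) \rangle = 1$ for all $\s x$ and $\s r$.
\item[(b)] If $k$ flat functions of the enlarged variables satisfy $\langle f, h \rangle = 1$ everywhere, then their restriction to some section has $\rho \le 1/K$ and $\rho \le \mu/(2K)$.
\end{enumerate}
\end{lmm}
\begin{proof}
Put $\tau = 1/(4K)$, $\varepsilon = (\tau/k)^{2^d}$, and $\varepsilon_{\s r} = \varepsilon^{\prod_V r_V}$. Define
\[
f(\s x, \s r) = (1 - \varepsilon_{\s r})\, c(\s x) + \varepsilon_{\s r} \s 1 / k .
\]
Part (a) is immediate. In (b), every component satisfies $\varepsilon_{\s r} h_i \le k$, and
\begin{equation}
\label{eq:residual}
|\langle c, h \rangle - 1| \le 2 \varepsilon_{\s r} |\bar h - 1| .
\end{equation}

Fix $\s x$ and $i$, and call $\s r$ \emph{bad} if $\varepsilon_{\s r} h_i(\s x, \s r) \ge \tau$. Consider a cube with values $r_V < r'_V$ for all $V$. By flatness, the alternating product of $\varepsilon_{\s r} h_i$ over it is $\varepsilon^{\prod_V (r'_V - r_V)} \le \varepsilon$. If all its corners were bad, that product would be at least $(\tau/k)^{2^{d-1}} > \varepsilon$. So the bad set contains no such cube.

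By the box theorem of \citet{erdos1964}, a subset of $\{1, \ldots, N\}^d$ containing no product of $d$ two-element sets has $O(N^{d - 2^{1-d}})$ elements; the case $d = 1$ is trivial. Under a uniformly random section, each $\s x$ receives a uniformly random $\s r$. By the union bound, for $N$ polynomial in $k$ and the number of cells, some section meets no bad set. On that section $\varepsilon_{\s r} \bar h < \tau$ and $\varepsilon_{\s r} \le \tau$. Hence \eqref{eq:residual} gives $\rho \le 2\tau$ and $\rho \le 2\tau\mu$.
\end{proof}

For the second lemma, let $M$ be a multiple of $d$. Give $\s s \in (\mathbb{Z}/M)^{\s D}$ the \emph{colour} $\lfloor t/d \rfloor$, where $t \in \{0, \ldots, M-1\}$ is the sum of its coordinates modulo $M$. Every line parallel to an axis meets all $M/d$ colours.

\begin{lmm}
\label{lmm:colour}
If $g$ is flat on $(\mathbb{Z}/M)^{\s D}$ and $|\log g| \le \theta$ on one colour, then $|\log g| \le 2^{dM}\theta$ everywhere.
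\end{lmm}
\begin{proof}
Use the cube with values $s_V$ and $s_V - 1$. It expresses $\log g$ at a point with sum $t$ as a signed sum of $2^d - 1$ values at points with sums $t - 1, \ldots, t - d$. Start from the $d$ consecutive sums of the given colour, and repeat fewer than $M$ times.
\end{proof}

\begin{lmm}
\label{lmm:T1}
If the first failure in Definition \ref{dfn:tame} is of (T1), there is a reduction.
\end{lmm}
\begin{proof}
Let the failure be at $W$, and let $\s U$ consist of $W$ and the nodes before it. Choose nodes $C_j$ that feed $W$ as follows. If $W$ has two maximal faces, choose none. Otherwise, let $\s F$ be the maximal face of $W$, if there is one. If $\s F$ exists and $\s F \not\subseteq \s I_C$ for some $C$ that feeds $W$, choose that node alone. In the remaining case at least two nodes feed $W$; choose two.

Write $\s R_j = \s R_{C_j}$ and $\s I_j = \s I_{C_j} \cap \s R_j$. The specifications will be stated for functions $y^j$ of $\s R_j$ with index variables $\s I_j$. The other arguments of $z^j$ are all index variables, and the same equations are imposed for each of their values. Every specification is understood to include the condition
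\begin{itemize}
\item[($*$)] when $W$ has its reference value, $y^j$ depends only on $\s I_j$.
\end{itemize}
Suppose that $f \prod_j z^j \in \M(\s U)$ with $z^j$ admissible, and obtain $y^j$ by setting the variables outside $\s R_j$ to $0$. Then $\prod_j z^j / y^j \in \HH$. Indeed, let $\s A$ not be a face. If $W \notin \s A$, the $\s A$-terms of $z^j$ and $y^j$ are trivial by ($*$). If $\s A \subseteq \fa(W)$, they agree by Lemma \ref{lmm:basic}. Otherwise $\s A$ lies in no family of $\G_{\s U}$, so both $f \prod_j z^j$ and $f \prod_j y^j$ have trivial $\s A$-terms. It therefore suffices to prove (Y) and (N) with $y^j$ in place of $z^j$.

Put $W_0 = W$ and $\s E_l = \pa(W_l)$. While $\s E_l$ is not exposed, let $W_{l+1}$ be its head. Since $W$ is active, no $\s E_l$ is a face and the process ends with an exposed set $\s E_m$. Note that $\s E_l \subseteq \fa(W_{l+1})$. Make the variables of $\s U$ outside $\{W_0, \ldots, W_m\} \cup \s E_m$ one-valued, and put $f_V = 1$ unless $V$ is some $W_l$. For admissible $y^j$ and functions $\phi_l \in \HH$ of $\fa(W_l)$, define functions $t_l$ of $\s E_l$ by
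\[
t_{-1} = \prod_j y^j, \qquad t_l = \sum_{w_l} f_{W_l}\, \phi_l\, t_{l-1} .
\]
If $t_m$ is constant, then $f \prod_j y^j \in \M(\s U)$, as is seen from the conditional distributions $f_{W_l} \phi_l t_{l-1} / t_l$.

Conversely, suppose that $h f \prod_j y^j = q \in \bnm(\G_{\s U})$ with $h \in \HH$. Every nontrivial term of $h$ lies in a family. Hence $h = \phi \prod_l \phi_l$, where $\phi \in \HH$ is a function of $\s E_m$. The marginal of $q$ over $\s E_m$ is $\phi t_m$. It belongs to $\bnm(\G_{\s E_m})$, because $\s E_m$ is ancestral once the one-valued variables are removed. Thus $t_m$ is flat.

It is now enough to prove the following by induction on $l \le m$. One can construct domains for $\{W_0, \ldots, W_l\} \cup \s E_l$, functions $f_{W_0}, \ldots, f_{W_l}$, and specifications such that:
\begin{itemize}
\item[(Y$_l$)] if $\Sigma$ is solvable, then $t_l$ is constant for some $\phi_0, \ldots, \phi_l$ and some admissible $y^j$ within $10\eta$ of $1$;
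\item[(N$_l$)] whenever $t_l$ is flat, a positive rank-one matrix in $L$ is obtained.
\end{itemize}
When a coordinate is added to a variable, the earlier tables do not depend on it. If the variable is in $\s I_j$, the equations for $y^j$ are repeated for each value of the coordinate; otherwise $y^j$ is required not to depend on it. Restriction to a section then preserves admissibility.

Let $\s D = \s E_l$ and $d = |\s D| \ge 1$. Let $i$ be least such that $\s D \subseteq \s E_i$, and put $\s B = \fa(W_i)$ and $\s Z = \s B \setminus \s D$. Then $\s Z \subseteq \{W_i, \ldots, W_l\}$. Make those of $W_{i+1}, \ldots, W_l$ that are outside $\s B$ one-valued; if $i > 0$, they are also outside $\s E_{i-1}$. Put $f_{W_{i+1}} = \cdots = f_{W_l} = 1$. Then
\begin{equation}
\label{eq:block}
t_l = \sum_{\s z} f_{W_i}\, \phi\, t_{i-1},
\end{equation}
where $\phi$ ranges over the members of $\HH$ that are functions of $\s B$, and $f_{W_i}$ is any function of $\s B$ that we choose. In each case below, $k$ is the number of cells of $\s Z$.

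\emph{Case 1: $i > 0$.} Start from the construction for $i - 1$, with the other variables of $\s B$ one-valued. Add a coordinate $s_V \in \mathbb{Z}/M$ to each $V \in \s D$, where $M = dk$, and identify the $k$ colours with the cells $\s z$. Let $c$ be the unit vector indexed by the colour of $\s s$. Obtain $f_{W_i}$ from Lemma \ref{lmm:perturb} with $K = 2^{dM+2}$. Part (a) of that lemma, with $h = \s 1$, gives (Y$_l$) from (Y$_{i-1}$).

Suppose that $t_l$ is flat. The functions $h_{\s z} = \phi t_{i-1} / t_l$ of $\s D$ are flat, because $\s D$ is not a face and $\s D \not\subseteq \s E_{i-1}$. Restrict them to the section given by Lemma \ref{lmm:perturb}(b). On colour $\s z$, we have $|\log h_{\s z}| \le 2\rho$. By Lemma \ref{lmm:colour}, $|\log h_{\s z}| \le K\rho/2 \le 1/2$ everywhere. Hence $\mu \le K\rho \le \mu/2$, so $\rho = 0$ and every $h_{\s z}$ equals $1$.

Fix also $\s s = \s 0$. The variables in $\s D$ are not summed over, so the restriction of $t_{i-1}$ is one of the functions arising in the construction for $i - 1$. It equals $t_l / \phi$. It is flat, since $\s E_{i-1}$ is not a face and contains $W_i \notin \s D$. Now apply (N$_{i-1}$).

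\medskip
In the other two cases $i = 0$, so that $\s B = \fa(W)$ and $W \in \s Z$. Let $\Delta$ consist of the faces contained in $\s B$ and the subsets of the sets $\s I_j \cup W$. No member of $\Delta$ contains $\s D$. Let $\Lambda$ be the collection of intersections with $\s D$ of the members of $\Delta$ that meet $\s Z$. It is closed under taking subsets.

\emph{Case 2: $i = 0$ and every variable of $\s D$ lies in a member of $\Lambda$.} Require $y^j$ to depend only on $\s I_j \cup W$. Let $\s T$ be a minimal subset of $\s D$ that is not in $\Lambda$. It contains distinct nodes $X$ and $X'$, so $d \ge 2$. Choose $V_1, V_2 \in \s Z$, possibly equal, such that $(\s T \setminus X') \cup V_1$ and $(\s T \setminus X) \cup V_2$ are in $\Delta$. Let $V_1$ carry $\alpha$ and $V_2$ carry $\beta$, so that $\s z = (\alpha, \beta)$.

Let each node of $\s T$ carry a bit. Let $\s B_1$ be the bits of $\s T \setminus X'$ and $\s B_2$ those of $\s T \setminus X$. Let each $V \in \s D$ also carry $s_V \in \mathbb{Z}/M$, where $M = d(2k+1)$. The cells of $\s D$ with given bits form a \emph{block}. Write $\s 1$ for the block with all bits $1$, $\s e^1$ for the block in which only the bit of $X'$ is $0$, and $\s e^2$ for the block in which only the bit of $X$ is $0$. Call the other blocks \emph{plain}. Each block receives the equation $h_{00} = 1$ and the following further equations:
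\begin{itemize}
\item plain blocks: $h_{\alpha\beta} = 1$ for all $\alpha, \beta$;
\item block $\s e^1$: $\bar h = 1$, and $h_{\alpha\beta} = h_{\alpha 0}$ for all $\alpha, \beta$;
\item block $\s e^2$: $\bar h = 1$, and $h_{\alpha\beta} = h_{0\beta}$ for all $\alpha, \beta$;
\item block $\s 1$: $h_{\alpha 0} = h_{0\alpha}$ for all $\alpha$, and $\langle b, h \rangle = 0$ for each of the $k$ rows $b$ of the orthogonal projection onto $L^{\perp}$.
\end{itemize}
In each block, assign one equation to each colour, using every equation at least once. Represent $h_{\s z} = 1$ by a unit vector $c$, and $\bar h = 1$ by $c = \s 1/k$. Each of the other equations has the form $\langle b, h \rangle = 0$ with entries of $b$ in $[-1,1]$; represent it by $c = (\s 1 + b)/k$. Obtain $f_W$ from Lemma \ref{lmm:perturb}, with $K$ chosen below.

If $\Sigma$ is solvable, then $h^1$ and $h^2$ are functions of members of $\Delta$, so each can be placed in $\phi$ or in one of the $y^j$. Their product has $\rho = \mu = 0$, which proves (Y$_l$).

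Suppose that $t_l$ is flat. The functions $h_{\s z} = \phi t_{-1} / t_l$ are flat; restrict them to the section given by Lemma \ref{lmm:perturb}(b). Each ratio $h_{\s z}/h_{00}$ is a product of functions of members of $\Lambda$, so its alternating product over any $\s T$-cube is $1$. Put $\theta = 2^{dM+1}\rho$. The implied constants in the next three steps are bounded by a fixed polynomial in $k$, and the steps are valid when $\theta$ is below the reciprocal of such a polynomial.
\begin{enumerate}
\item By Lemma \ref{lmm:colour}, $|\log h_{00}| \le \theta$ everywhere, and $|\log h_{\s z}| \le \theta$ on the plain blocks. Hence the alternating product of $h_{\s z}$ over any $\s T$-cube is $\exp O(\theta)$.
\item Take two cells of $\s e^1$ that differ only in $s_{X'}$, and complete them to a $\s T$-cube by switching the bits of $\s T \setminus X'$. The other corners are in plain blocks, so the ratio of $h_{\s z}$ at the two cells is $\exp O(\theta)$. Every line in the direction $s_{X'}$ meets every colour. From the colour of $\bar h = 1$, we get $h_{\s z} \le 3k$ and $\bar h = 1 + O(\theta)$ throughout $\s e^1$. The other colours then give $h_{\alpha\beta} = h_{\alpha 0} + O(\theta)$ throughout $\s e^1$. The symmetric statements hold on $\s e^2$.
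\item The cube obtained by switching all bits gives
\[
h_{\s z}(\s 1, \s s) = h_{\s z}(\s e^1, \s s)\, h_{\s z}(\s e^2, \s s) \exp O(\theta) = h_{\alpha 0}(\s e^1, \s s)\, h_{0\beta}(\s e^2, \s s) + O(\theta).
\]
Averaging over $\alpha$ and $\beta$ shows that $\bar h = 1 + O(\theta)$ on block $\s 1$ as well.
\end{enumerate}
Thus there is a $K$ with polynomially many digits, depending only on $d$ and $k$, such that $\rho \le 1/K$ implies $\mu \le K\rho$. With this $K$, Lemma \ref{lmm:perturb}(b) forces $\rho = \mu = 0$. All the estimates above are then equalities, and each equation holds exactly on its colour.

Fix $s_V$ for $V \notin \{X, X'\}$. On block $\s 1$, we now have $h_{\alpha\beta} = a_\alpha(s_X)\, a'_\beta(s_{X'})$ for some positive vectors with $a_0 = a'_0 = 1$. The colour of the equation $h_{\alpha 0} = h_{0\alpha}$ includes two consecutive values $t$ and $t + 1$ of $s_X + s_{X'}$. Hence $a_\alpha(s) = a'_\alpha(t - s) = a_\alpha(s + 1)$ for all $s$, and $a = a'$ is constant in $s$. The colours of the rows of the projection now show that $a a^{\top} \in L$. This proves (N$_l$).

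\emph{Case 3: $i = 0$ and some $X \in \s D$ lies in no member of $\Lambda$.} Let $W$ carry $(\alpha, \beta)$, with reference value $(0,0)$, and let some of its parents carry bits, as listed below. For each cell $\s x$ of $\s D$, the test conditions define a subspace $L(\s x)$ of the real functions of $\s Z$.

Add a coordinate $s_X \in \{0, \ldots, k\}$ to $X$, and a coordinate $s_V \in \{0, 1\}$ to every other $V \in \s D$. Put $f_W = 1$ if some coordinate of $\s s$ is $0$. Otherwise put $f_W = 1 + b(\s z)/2$, where $b$ is row $s_X$ of the orthogonal projection onto $L(\s x)^{\perp}$. If $\phi t_{-1} = h^1 h^2$, then $t_l = k$. So (Y$_l$) holds provided that $h^1 h^2$ can be written in this form.

For (N$_l$), let $\phi'$ be the product of the terms of $\phi$ indexed by subsets of $\s D$, and put $h = \phi t_{-1}/\phi'$. By the choice of $X$, the function $h$ does not depend on $s_X$. Fix $\s x$, and consider a cube in which each $s_V$ takes the value $0$ and one nonzero value. Both $t_l/\phi'$ and $\sum_{\s z} h$ have alternating product $1$ over it: the first is flat, and the second does not depend on $s_X$. They agree at every corner with a zero coordinate, and hence at the remaining corner. This says that $\langle b, h \rangle = 0$ there. Letting $s_X$ vary, we see that $h$ satisfies the test conditions at $\s s = \s 1$.

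It remains to place the bits and give specifications so that $h^1 h^2$ has the required form and the alternating product of $\phi t_{-1}$ over the bits always has rank one. Below, $X_j$ is any node of $\s R_j \setminus \s F$; it exists because $\s R_j$ is not a face. Condition ($*$) causes no difficulty, since $h^1 = h^2 = 1$ when $\alpha = \beta = 0$.
\begin{enumerate}
\item[(i)] \emph{No node was chosen.} Let $\s F_1$ and $\s F_2$ be two maximal faces of $W$. Let each node of $(\s F_1 \cup \s F_2) \setminus W$ carry a bit, and let $\s B_j$ be the bits of $\s F_j$. Take $\phi = h^1 h^2$. Since $\s F_1 \cup \s F_2$ is not a face, the alternating product never depends on $W$.
\item[(ii)] \emph{One node was chosen and $W \in \s I_1$.} Then $\s I_1 \subsetneq \s F$. Place bits as in (i), with $\s F_1 = \s I_1 \cup X_1$ and $\s F_2 = \s F$, and require $y^1$ to depend only on $\s F_1$. Take $y^1 = h^1$ and $\phi = h^2$. The set $\s F \cup X_1$ is neither a face nor a subset of $\s F_1$, so the alternating product never depends on $W$.
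\item[(iii)] \emph{One node was chosen and $W \notin \s I_1$.} Let $X_1$ carry a bit, which forms $\s B_1$, and put $\s B_2 = \emptyset$. Require $y^1$ not to depend on $\beta$. Take $y^1 = h^1$ and $\phi = h^2$. Since $\{W, X_1\}$ is not a face, the alternating product depends at most on $\alpha$.
\item[(iv)] \emph{Two nodes were chosen and $W$ has no face.} Then $W \notin \s I_1 \cup \s I_2$. Use no bits. Require $y^1$ not to depend on $\beta$ and $y^2$ not to depend on $\alpha$. Take $y^j = h^j$. As $\phi$ does not involve $W$, the matrix $\phi y^1 y^2$ always has rank one.
\item[(v)] \emph{Two nodes were chosen and $W$ has a face.} Then $\s I_1 = \s I_2 = \s F$. Let $X_j$ carry a bit, which forms $\s B_j$; if $X_1 = X_2$, this node carries both. Require $y^j$ to depend only on $W$ and $\s B_j$. Take $y^j = h^j$. No face contains both $W$ and some $X_j$, so the alternating product never depends on $W$.
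\end{enumerate}
This completes the induction. It has at most $|\s O|$ steps, each of which takes polynomial time and produces domains that do not depend on $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $\G$ be tame. Equation \eqref{eq:ci} can be checked directly. The terms of $p_1$ decide whether $P_1 \in \s{SHM}(\G_1)$ and, if so, give a rational factorisation \eqref{eq:factor}. The system \eqref{eq:system} has a positive solution exactly when it has one with all entries at least $1$, which is a linear program. Theorem \ref{thm:tame} then decides membership.

For any $\G$, the problem is in $\ER$, with the conditional probabilities as unknowns. Suppose that $\G$ is not tame. Making variables one-valued, we may replace $\G$ with an induced subgraph that contains $\s S$, is not tame, and has as few observed nodes as possible. All observed nodes of this subgraph are ancestors of $\s S$. One of Lemmas \ref{lmm:T2}, \ref{lmm:T3}, and \ref{lmm:T1} provides a reduction, and Lemma \ref{lmm:simulate} gives $\ER$-hardness.
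\end{proof}

\begin{proof}[Proof of Corollary \ref{crl:field}]
A rational linear system with a positive solution has a positive rational solution. If $\G$ is tame, Lemma \ref{lmm:elim} turns such a solution into rational conditional distributions for the nodes of $\s O_1$. The terms of the remaining factor in $\HH$ are rational and give rational selection probabilities. The other observed nodes take their conditional distributions from \eqref{eq:ci}.

Suppose that $\G$ is not tame. After scaling, $\gamma$ is the only root in some rational interval $[a, b] \subseteq [-1,1]$ of a rational polynomial. Let $\Sigma$ have unknowns $\xi_1, \xi_2, \ldots$ and $\xi'$. Its equations are $\xi_{i+1} = \xi_1 \xi_i$, the polynomial equation written linearly in these powers, and $(\xi_1 - a)(b - \xi_1) = \xi'^2$. The system is solvable, all its solutions have entries in $[-1,1]$, and every solution has $\xi_1 = \gamma$.

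The reduction produces a positive rational $P$ in the model. Given a witness for $P$, the proofs of Lemma \ref{lmm:elim}, Lemma \ref{lmm:simulate}(b), and (N) extract a solution of $\Sigma$ using only restrictions, sums, products, and quotients; logarithms occur only in estimates. Hence $\gamma$ lies in the field generated by the witness.
\end{proof}

\begin{proof}[Proof of Corollary \ref{crl:collider}]
The two nodes form an exposed set that is disjoint from every face, and hence from every index set. By Lemma \ref{lmm:exposed}, $\G$ is not tame. Now apply Theorem \ref{thm:hard}.
\end{proof}

\end{document}
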